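# A Johnson–Lindenstrauss Theorem for the Modes of Aggregatable Markov Jump Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reducing a Markov jump linear system (MJS) by clustering its modes require the merged modes to have nearly equal dynamics. We show that mean-square stability analysis needs no such similarity. Consider an MJS with $n$ states and any number of modes, whose Markov matrix is aggregatable into $k$ clusters or has a given nonnegative factorization of size $k$. Independent switching is the case $k=1$. We replace the modes by random complex linear combinations whose coefficients do not depend on the dynamics. The result is an MJS with $2n$ real states. For fixed $\varepsilon$ and confidence level, $O(k^2\log^2(2nk))$ combinations preserve the mean-square spectral radius within a factor $e^{\pm\varepsilon}$, with no assumption on norms, conditioning or stability. Linear schemes of this kind need $\Omega(\log n)$ and $\Omega(k^2)$ modes in the worst case. For finite-time stability under independent switching, the right number is $\Theta(\log n)$. For aggregatable chains with a bounded Riccati solution, a reduced model whose size is polylogarithmic in $n$, and polynomial in $k$, the input dimension and that bound, also yields a near-optimal cluster-observing LQR controller.

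## I. Introduction

Clustering and random projection are two basic ways to compress data. Clustering succeeds when the data contain near duplicates. Random projection needs no such structure: by the Johnson–Lindenstrauss lemma [2], a logarithmic number of random linear combinations preserves the geometry of any finite point set. This paper asks whether the modes of a switched system can be compressed in the second way.

A Markov jump linear system (MJS) switches among $s$ linear modes according to a Markov chain. The number of modes can be very large, for instance when each mode is a pattern of component faults. Du, Balzano and Ozay [1] proposed to cluster the modes, average each cluster, and use the smaller MJS for stability analysis and controller design. Their guarantees rest on two hypotheses. The Markov matrix must nearly respect the clusters, and the modes in a cluster must have nearly equal matrices. The first holds automatically under independent switching. The second is restrictive even then.

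Removing the second hypothesis is delicate because the spectral radius is not Lipschitz. Changing one entry of an $n\times n$ nilpotent matrix by $2^{-n}$ can raise its spectral radius to $1/2$. Moreover, a model with far fewer than $n$ modes cannot in general approximate even one step of the second-moment recursion uniformly [8]. We show that such a model can still have the right growth rate.

Throughout, the Markov matrix has a given nonnegative factorization of size $k$, as it does when it is aggregatable into $k$ clusters. The contributions are as follows.

- We reduce the MJS by forming $d$ random complex combinations of its modes for each of at most $k^2$ pairs of clusters.
- For fixed accuracy and confidence, $d=O(\log^2(2nk))$ preserves the mean-square spectral radius in relative error, for arbitrary mode matrices (Theorem 3). This is the main result. It follows from a Johnson–Lindenstrauss theorem for matrix products in which all factors share one random projection (Theorem 1).
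- Finite-time stability is decided with probability one once $d\ge 2\log_2(nk)$ (Theorem 4). For $k=1$ this is optimal up to a factor of about two. The factor $k^2$ is also unavoidable for linear schemes whose coefficients ignore the dynamics (Proposition 1).
- For aggregatable chains, LQR design on the reduced model is near-optimal among controllers that observe the clusters (Theorem 5). Here $d$ is polylogarithmic in $n$, and polynomial in $k$, the input dimension, a bound on the Riccati solution, the inverse accuracy and the inverse failure probability.

The reduced model has $2n$ real states and reproduces second moments, not sample paths. A general Markov matrix may need $k=s$, and then nothing is saved. The absolute constants in our proofs are large, and we report no experiments.

## II. Related Work

The closest results come from three areas.

**Reduction of jump systems.** Order reduction lowers the state dimension and keeps the modes [4], [5]. Low-rank and aggregatable Markov matrices are studied in [6]. The mode reduction of [1] bounds the change in spectral radius additively, in terms of the spread within clusters and a transient constant of the system. We adopt its aggregatable setting and drop its condition on the dynamics.

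**Compression of completely positive maps.** For $k=1$, the second-moment operator has the form $X\mapsto\sum_iM_iXM_i^*$, and $n^2$ terms always represent it exactly [7]. Lancien and Winter [8] approximate any trace-preserving map of this form by order $n\log n$ random combinations of the $M_i$. Their error has a relative and an additive part, and they show that $n$ terms are necessary for their notion of approximation. For $k=1$ our construction is theirs, up to normalization. What is new is a guarantee with exponentially fewer terms. Random maps with few terms are also studied as quantum expanders, for unitary terms [9] and for terms with independent entries and a stochastic variance profile [10].

**Random matrices and sketches.** The spectral radius of a matrix with independent entries is located in [11] for flat variance profiles. Han [12] proves upper tail bounds for general profiles by the moment method, and lower bounds for symmetric doubly stochastic ones. Our Gaussian matrices have arbitrary correlations between entries, and the lower bound is the main difficulty. Modewise tensor sketches [13] use an independent projection for each tensor index. A time-invariant reduced system must reuse one projection at every time step.

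**Table 1. Reduction of the number of modes, at fixed accuracy**

| Reference | Switching | Condition on dynamics | Size | Guarantee |
|---|---|---|---|---|
| [1] | nearly lumpable | similar within clusters | number of clusters | additive |
| [7] | $k=1$ | none | $n^2$ | exact second moments |
| [8] | $k=1$ | trace preserving | $O(n\log n)$ | one step, relative plus additive |
| [10] | $k=1$ | independent entries, stochastic profile | $\operatorname{polylog} n$ | leading singular values |
| This work | factorization of size $k$ | none | $O(k^2\log^2(2nk))$ | spectral radius, relative |

Our proofs use several standard tools: the Wishart moment formula [15], the canonical form of matrix product states [16], Fejér's kernel for power sums [17], and gradient domination for LQR [19]. The Taylor truncation in Lemma 4 resembles Barvinok's interpolation method [18], but needs no zero-free region. Lemma 5 extends Nisan's lower bound for the noncommutative determinant [14].

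Section III sets up the problem, and Section IV gives the algorithm. Sections V, VI and VII treat second moments, stability and controller design. Longer proofs are in the appendices.

## III. Preliminaries and Problem Setup

We write $[s]=\{1,\dots,s\}$, $\mathbf e_a$ for a standard basis vector, $M^*$ for the conjugate transpose, and $\rho(\cdot)$ for the spectral radius. Inner products are conjugate-linear in the first argument. The letter $C$ denotes a sufficiently large absolute constant, and always $\varepsilon,\delta\in(0,1/2]$.

### A. Preliminaries

Consider the MJS
$$
\Sigma:\qquad x_{t+1}=A_{\omega_t}x_t+B_{\omega_t}u_t,
$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$, and $\omega_t\in[s]$ is a Markov chain with transition matrix $T$.

**Definition 1 (Factorization).** A *$k$-factorization* of $T$ is a product $T=UV$ of row-stochastic matrices $U\in\mathbb R^{s\times k}$ and $V\in\mathbb R^{k\times s}$. If the entries of $U$ are $0$ and $1$, then $T$ is *aggregatable* into $k$ clusters.

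A factorization generates the modes through a latent state $\zeta_t\in[k]$. Draw $\omega_t$ from $V(\zeta_t,:)$, and then $\zeta_{t+1}$ from $U(\omega_t,:)$. In the aggregatable case, $\zeta_{t+1}$ is the cluster of $\omega_t$. The latent chain has transition matrix $\bar T=VU$.

Call $c=(a,b)$ a *link* if $\bar T(a,b)>0$, and put
$$
\mu_c(i)=\frac{V(a,i)U(i,b)}{\bar T(a,b)} .
$$
The links $c_t=(\zeta_t,\zeta_{t+1})$ form a Markov chain. Given that chain, the modes $\omega_t$ are independent with laws $\mu_{c_t}$.

Fix a feedback $u_t=K_{c_t}x_t$, possibly zero. Let $N=nk$, and define $N\times N$ matrices
$$
M_{c,i}=\sqrt{V(a,i)U(i,b)}\;(\mathbf e_b\mathbf e_a^\top)\otimes(A_i+B_iK_c).
$$
For $G\in\mathbb C^{s\times s}$, define a linear map on $\mathbb C^{N\times N}$ by
$$
\mathcal L_G(X)=\sum_c\sum_{i,j\in[s]}G(j,i)\,M_{c,i}XM_{c,j}^* .\tag{1}
$$
Let $X_t$ be block diagonal with blocks $\mathbb E[x_tx_t^\top\mathbf 1\{\zeta_t=a\}]$. Then $X_{t+1}=\mathcal L_I(X_t)$.

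The *mean-square spectral radius* is $\rho:=\rho(\mathcal L_I)$. The loop is mean-square stable exactly when $\rho<1$ [3]. For $K=0$, $\rho$ is also the spectral radius of the augmented state matrix used in [1]. Indeed, the two operators are the two compositions of
$$
(X_i)_i\mapsto\Big(\sum_iU(i,b)A_iX_iA_i^\top\Big)_b
\quad\text{and}\quad
(Y_a)_a\mapsto\Big(\sum_aV(a,j)Y_a\Big)_j ,
$$
so they have the same nonzero eigenvalues.

### B. Problem Formulation

**Problem 1 (Oblivious Mode Reduction).** Given a $k$-factorization of $T$, construct an MJS with few modes whose matrices are linear combinations of the $[A_i\ B_i]$. The coefficients may be random, but may not depend on the $A_i$ or $B_i$. For every system and every fixed gain $K$, the reduced spectral radius should lie in $[e^{-\varepsilon}\rho,e^{\varepsilon}\rho]$ with probability at least $1-\delta$.

The restriction on the coefficients is essential. Without it, one could compute $\rho$ on the large system and then build a small system with that radius. An oblivious reduction needs one pass over the modes and no analysis of $\Sigma$.

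## IV. Mode Reduction by Random Mixing

**Algorithm 1: Random mixing of modes**

*Input:* $A_{1:s}$, $B_{1:s}$, a $k$-factorization of $T$, and an integer $d\ge1$.

1. Draw independent vectors $g_1,\dots,g_d\in\mathbb C^s$ with independent standard complex Gaussian entries, so that $\mathbb E|g_\ell(i)|^2=1$.
2. For each link $c$ and each $\ell\in[d]$, create a mode
$$
[\hat A_{c,\ell}\ \ \hat B_{c,\ell}]=\sum_{i\in[s]}g_\ell(i)\sqrt{\mu_c(i)}\;[A_i\ \ B_i].
$$
3. Give the transition from $((a,b),\ell)$ to $((b,b'),\ell')$ probability $\bar T(b,b')/d$.

*Output:* an MJS $\hat\Sigma$ with at most $k^2d$ modes.

The state of $\hat\Sigma$ lies in $\mathbb C^n\cong\mathbb R^{2n}$. Its links follow the same chain as those of $\Sigma$, and its index $\ell$ is drawn uniformly at each step. The construction takes $O(k^2dsn(n+p))$ operations. Afterwards, one step of the second-moment recursion takes $O(k^2dn^3)$ operations, whatever the value of $s$.

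We write $\mathbb E_g$ for expectation over the coefficients, and $\hat{\mathbb E}$ for expectation over the switching of $\hat\Sigma$ with the coefficients fixed. Define
$$
W(j,i)=\frac1d\sum_{\ell\in[d]}\overline{g_\ell(j)}\,g_\ell(i).
$$
We call $W$ a *Wishart matrix with $d$ samples*. Mixing commutes with the feedback $K$, so the second-moment operator of the reduced loop is $\mathcal L_W$. Write $\hat\rho:=\rho(\mathcal L_W)$.

The reduction thus replaces $I$ by $W$ in (1). Although $\mathbb E_gW=I$, the matrix $W$ has rank at most $d$ and is far from $I$.

### A. Guarantee for a Shared Projection

**Definition 2 (Product Form).** Take vectors $u,v\in\mathbb C^N$. For each $h\in[t]$, take any finite family of $N\times N$ matrices $M_{h,c,i}$ with $i\in[s]$, and define $\mathcal L_{h,G}$ from it as in (1). The function
$$
Z(G_1,\dots,G_t)=v^*\big(\mathcal L_{t,G_t}\circ\cdots\circ\mathcal L_{1,G_1}\big)(uu^*)\,v
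$$
is a *product form of width $N$ and length $t$*. We abbreviate $Z(G)=Z(G,\dots,G)$.

Expanding the definition gives
$$
Z(G_1,\dots,G_t)=\sum_{\mathbf c}\big\langle\psi_{\mathbf c},(G_1\otimes\cdots\otimes G_t)\psi_{\mathbf c}\big\rangle,\tag{2}
$$
where $\psi_{\mathbf c}(i_1,\dots,i_t)=v^*M_{t,c_t,i_t}\cdots M_{1,c_1,i_1}u$. So $Z(I)$ is a squared norm, and $Z(W)$ is that squared norm after the same random projection has been applied to all $t$ indices.

**Theorem 1 (Shared Projection).** Let $Z$ be a product form of width $N$ and length $t$, and let $W$ be a Wishart matrix with $d$ samples. If
$$
d\ \ge\ C\log\frac{Nt}{\delta}\left(\frac{\log^2(1/\varepsilon)}{\varepsilon^2}+\frac{\log t}{\varepsilon}\right),\tag{3}
$$
then, with probability at least $1-\delta$,
$$
e^{-\varepsilon t}Z(I)\le Z(W)\le e^{\varepsilon t}Z(I).
$$

The length $t$ may be far larger than $d$. Each Gaussian vector then appears many times in a product, and the lower bound must exclude cancellation among these appearances.

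The proof, in Appendix A, has three steps. We first bound $Z$ from above on the complex line through $I$ and $W$. This upper bound forces a low-order Taylor coefficient at $W$ to be large, which means that $I$ can be replaced by $W$ at all but a small fraction of the positions. The remaining positions carry a product form of the same width. We treat it with fresh samples, halving the number of positions each time.

## V. Approximation Guarantees

**Setup 1.** The systems $\Sigma$ and $\hat\Sigma$ use the same gain $K$, chosen independently of the coefficients. They start from the same joint law of $(\zeta_0,x_0)$, with finite second moments.

**Theorem 2 (Second Moments).** Consider Setup 1 with a $k$-factorization of $T$. Fix $Y\succeq0$ and a horizon $t$. If (3) holds with $N=nk$, then with probability at least $1-\delta$, for all $\tau\le t$,
$$
e^{-\varepsilon\tau}\,\mathbb E[x_\tau^\top Yx_\tau]\ \le\ \hat{\mathbb E}[\hat x_\tau^*Y\hat x_\tau]\ \le\ e^{\varepsilon\tau}\,\mathbb E[x_\tau^\top Yx_\tau].
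$$

*Proof.* The two moments are the values at $G=I$ and $G=W$ of $\operatorname{tr}\big((I_k\otimes Y)\mathcal L_G^\tau(X_0)\big)$. By Lemma 1 in Appendix A, this is a product form of width $N$. Apply Theorem 1 with failure probability $\delta/t$ for each $\tau\in[t]$. ∎

The bound has no additive term. It therefore applies to outputs that are exponentially small compared with the state, and $Y$ may have rank one.

## VI. Stability Analysis

### A. Mean-Square Stability

**Theorem 3 (Spectral Radius).** Suppose $T$ has a $k$-factorization, and let $N=nk$. Let the mode matrices be arbitrary, and fix the gain $K$ independently of the coefficients. If
$$
d\ \ge\ C\log\frac{N}{\varepsilon\delta}\left(\frac{\log^2(1/\varepsilon)}{\varepsilon^2}+\frac{\log N}{\varepsilon}\right),
$$
then, with probability at least $1-\delta$,
$$
e^{-\varepsilon}\rho\ \le\ \hat\rho\ \le\ e^{\varepsilon}\rho .
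$$

*Proof.* Let $Z_t(G)=\operatorname{tr}\mathcal L_G^t(I)$, a product form of width $N$. For $G\succeq0$ the map $\mathcal L_G$ preserves positive semidefiniteness, so Gelfand's formula gives $Z_t(G)^{1/t}\to\rho(\mathcal L_G)$. If $\rho=0$, then $Z_t(I)=0$ for some $t$. All tensors in (2) then vanish, and $\hat\rho=0$. Assume from now on that $\rho>0$.

*Upper bound.* Lemma 3 in Appendix A, with $z=R=1$, and Fatou's lemma give
$$
\mathbb E_g(\hat\rho/\rho)^{2m}\le N^2e^{2m^2/d}\qquad\text{for every integer }m\ge1 .
$$
Take $m=\lceil\varepsilon d/4\rceil\le\varepsilon d/2$. Markov's inequality gives
$$
\mathbb P(\hat\rho>e^\varepsilon\rho)\le N^2e^{-\varepsilon^2d/4}\le\delta/2 .
$$

*Lower bound.* Let $\operatorname{Tr}$ denote the trace of a linear map on $\mathbb C^{N\times N}$. The function $\operatorname{Tr}\mathcal L_G^t$ has the form (2) with
$$
\psi_{\mathbf c}(i_1,\dots,i_t)=\operatorname{tr}(M_{c_t,i_t}\cdots M_{c_1,i_1}).
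$$
Since $\operatorname{tr}M=\operatorname{vec}(I)^*(I\otimes M)\operatorname{vec}(I)$, it is a product form of width $N^2$.

We need a moderate $t$ for which $\operatorname{Tr}\mathcal L_I^t$ is large. Put $t_0=\lceil2\log(2N^2)/\varepsilon\rceil$ and $z_j=(\lambda_j/\rho)^{t_0}$, where $\lambda_1,\dots,\lambda_{N^2}$ are the eigenvalues of $\mathcal L_I$. All $|z_j|\le1$, and one $z_j$ equals $1$ by the Perron–Frobenius theorem for positive maps [21].

Let $w_l=1-l/(2N^2+1)$ for $l\in[2N^2]$, so that $\sum_lw_l=N^2$. Nonnegativity of Fejér's kernel and the minimum principle give $\sum_lw_l\operatorname{Re}z^l\ge-1/2$ for $|z|\le1$. Hence
$$
\sum_lw_l\sum_j\operatorname{Re}z_j^l\ \ge\ N^2-\frac{N^2-1}{2}\ \ge\ \frac{N^2}{2}.
$$
Some deterministic $t=lt_0\in[t_0,2N^2t_0]$ therefore satisfies $\operatorname{Tr}\mathcal L_I^t\ge\rho^t/2$.

Apply Theorem 1 at this $t$, with $\varepsilon/2$ and $\delta/2$. Its hypothesis holds because $\log t=O(\log(N/\varepsilon))$. With probability at least $1-\delta/2$,
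$$
N^2\hat\rho^{\,t}\ \ge\ \operatorname{Tr}\mathcal L_W^t\ \ge\ \tfrac12e^{-\varepsilon t/2}\rho^t .
$$
Since $t\ge t_0$, taking $t$-th roots gives $\hat\rho\ge e^{-\varepsilon}\rho$. ∎

On the event of Theorem 3, $\hat\rho<e^{-\varepsilon}$ implies that $\Sigma$ is mean-square stable, and $\hat\rho\ge e^{\varepsilon}$ implies that it is not. Dividing $\delta$ by the size of a finite list of gains makes one reduced model valid for the whole list. If the true Markov matrix is only within entrywise factors $e^{\pm\varepsilon'}$ of $UV$, the open-loop conclusion holds with $\varepsilon+\varepsilon'$, because $\rho$ is monotone and homogeneous in $T$.

The proof uses nothing about the matrices $M_{c,i}$. It therefore shows that the spectral radius of every completely positive map on $\mathbb C^{N\times N}$ is preserved by this many Gaussian combinations of its Kraus operators.

Complex coefficients matter. Take uniform independent switching, $n=s+1$, and $A_i=\sqrt s\,(\mathbf e_i\mathbf e_n^\top+\mathbf e_n\mathbf e_i^\top)$. Then $\mathcal L_I^2(I)=sI$, so $\rho=\sqrt s$. Also, $\mathbf e_n\mathbf e_n^\top$ is an eigenvector of $\mathcal L_W^2$ with eigenvalue $\sum_{i,j}W(j,i)^2$. Real Gaussian coefficients would give $\hat\rho\ge\|W\|_F\ge\operatorname{tr}W/\sqrt d$, and $\operatorname{tr}W$ concentrates at $s$. They would thus need $d=\Omega(n)$.

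### B. Finite-Time Stability

The loop is *finite-time stable* if $\rho=0$. Equivalently, the state vanishes almost surely after a fixed number of steps. This property needs only one logarithm.

**Theorem 4 (Finite-Time Stability).** Suppose $T$ has a $k$-factorization, fix the gain $K$, and let $d\ge\max\{1,\,2\log_2(nk)\}$. Then, with probability one, $\hat\rho=0$ if and only if $\rho=0$.

The proof is in Appendix B.

### C. Limits of Linear Reduction

**Proposition 1.**

1. For each $n$ there is an MJS with independent switching and $\rho>1$ that has the following property. Every MJS whose state matrices are fewer than $\lfloor\log_2(n+1)\rfloor$ linear combinations of the $A_i$ has spectral radius zero.
2. For even $k$ and $n=1$, there is a Markov matrix aggregatable into $k$ clusters that has the following property. Any test that sees only $r$ oblivious linear combinations of the $A_i$, and separates $\rho=0$ from $\rho>1$ with probability $2/3$ on every system, has $r\ge k^2/24$.
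3. There is a single-input MJS with independent switching that has the following property. For any $r<n/2$ linear combinations of its modes, some gain has $\rho>1$ and $\hat\rho=0$.

*Proof.* (1) Let $h=\lfloor\log_2(n+1)\rfloor$. On $\bigoplus_{j=0}^{h-1}\Lambda^j\mathbb R^h$, let $A_ix=\mathbf e_i\wedge x$ for $i\in[h]$, with $\Lambda^h$ identified with $\Lambda^0$. Pad with zeros to dimension $n$, and switch uniformly. The product $A_h\cdots A_1$ has an eigenvalue $\pm1$, so $\rho>0$, and scaling makes $\rho>1$. Any product of $2h$ combinations contains a full passage from degree $0$ to degree $h$. With fewer than $h$ combinations, that passage wedges $h$ dependent vectors and gives zero.

(2) Let the modes be the pairs $(a,b)\in[k]^2$, where $(a,b)$ moves to $(b,b')$ with probability $1/k$. Let $E$ be the set of the $k^2/4$ pairs with $a\le k/2<b$. Choose $(a,b)\in E$ uniformly. Set $A_{(b,a)}=1$, and let $A_{(a,b)}$ be $0$ or $2k$ with equal probability. Give the other modes in $E$ independent $\mathcal N(0,\sigma^2)$ values, and set the rest to zero. Then $\rho=0$ or $\rho=2$, respectively.

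View the coefficients as a real matrix with $2r$ rows. At most $2r$ of its columns indexed by $E$ lie outside the span of the other columns indexed by $E$. For every other choice of $(a,b)$, the total variation distance between the two laws of the combinations tends to zero as $\sigma\to\infty$. By dominated convergence, the limiting success probability is at most $1/2+4r/k^2$.

(3) Take $A_i=0$ and $B_i=\mathbf e_i$ for $i\in[n]$, with uniform switching. Then $\rho=\|K\|^2/n$. If $2r<n$, there is an arbitrarily large real $K$ that annihilates all $r$ reduced input matrices. For this gain, every product of two reduced closed-loop matrices vanishes. ∎

## VII. Controller Design: The LQR Case

Part 3 of Proposition 1 shows that a model with $o(n)$ modes cannot be accurate for all gains at once. An optimizer might therefore exploit its errors. We show that this does not happen when there are few inputs and the Riccati solution is bounded.

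Let $T$ be aggregatable, and let the controller observe $x_t$ and $c_t$. It thus knows the present and previous clusters, but not the mode within the cluster (compare [20]). The cost is
$$
J=\sum_{t\ge0}\mathbb E[x_t^\top Qx_t+u_t^\top Ru_t],\qquad Q\succ0,\ R\succ0,
$$
for a fixed law of $(\zeta_0,x_0)$ with finite second moments. With $\xi=(x,u)$, the Riccati equations are
$$
\begin{aligned}
\xi^*H_c\xi&=x^*Qx+u^*Ru+\mathbb E\big[x_{t+1}^*P_{c_{t+1}}x_{t+1}\mid c_t=c,\ (x_t,u_t)=\xi\big],\\
x^*P_cx&=\min_u\ \xi^*H_c\xi .
\end{aligned}
$$
If some gain is mean-square stabilizing, value iteration from zero increases to a solution. The minimizing gain $K^\star$ is then optimal, with cost $J^\star$. The same statements hold for $\hat\Sigma$, with complex states and inputs. Denote its optimal gain by $\hat K$.

**Assumption 1.** Some gain $(K_c)$ stabilizes $\Sigma$ in mean square, and $H_c\preceq\kappa\operatorname{diag}(Q,R)$ for all links $c$, where $\kappa\ge2$.

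**Theorem 5 (LQR Suboptimality).** Suppose $T$ is aggregatable into $k$ clusters, Assumption 1 holds, and
$$
d\ \ge\ C\left(\frac{k^2p^2\kappa^{10}}{\varepsilon\delta}+\kappa^2\log^2n\right).
$$
With probability at least $1-\delta$, the gain $\hat K$ exists, its real part stabilizes $\Sigma$ in mean square, and
$$
J(\operatorname{Re}\hat K)\le(1+\varepsilon)J^\star .
$$

The proof is in Appendix C. The benchmark $J^\star$ is the best cost under cluster observation. The LQR guarantee of [1] compares with a controller that sees the mode itself, which is possible there because the modes in a cluster are nearly equal.

## VIII. Conclusion and Future Work

When the Markov matrix has a $k$-factorization, $k^2\operatorname{polylog}(nk)$ random combinations of the modes preserve the mean-square growth rate to any fixed accuracy, however different the modes are. One logarithm remains open. For $k=1$ and fixed accuracy, the necessary number of modes lies between order $\log n$ and order $\log^2n$. Theorem 4 suggests the smaller order, but its proof is algebraic and gives no relative error. It is also open whether the dependence on $p$ in Theorem 5 can be made linear.

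## Appendix A. Shared Projection — Proof for Theorem 1

We begin with closure properties of product forms.

**Lemma 1.** Let $Z$ be a product form of width $N$ and length $t$.

1. $Z$ is linear in each $G_h$, and nonnegative when all $G_h\succeq0$.
2. For $X,Y\succeq0$, the function $\operatorname{tr}\big(Y(\mathcal L_{t,G_t}\circ\cdots\circ\mathcal L_{1,G_1})(X)\big)$ is a product form of width $N$ and length $t$.
3. Fixing positive semidefinite matrices at some, but not all, positions leaves a product form of width $N$ in the remaining positions.
4. For each integer $m\ge1$, $Z(G)^m=Z'(G)$ for a product form $Z'$ of width $N$ and length $mt$.

*Proof.* Part 1 follows from (2). For the rest, note that composing $\mathcal L_{h,G}$ on either side with a map $X\mapsto\sum_lE_lXE_l^*$ only enlarges the range of the label $c$.

For part 2, write $X=\sum_lx_lx_l^*$ and $Y=\sum_ly_ly_l^*$. Take unit vectors $u,v$, and use $E_l=x_lu^*$ at the start and $E_l=vy_l^*$ at the end. For part 3, a decomposition of $G_h\succeq0$ into rank-one terms puts $\mathcal L_{h,G_h}$ in the above form, so it can be absorbed into a free position. For part 4, join $m$ copies with the matrix $uv^*$ between them. ∎

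For $z\in\mathbb C$, define $G(z)=I+z(W-I)$. The next bound does not depend on $s$. This is where complex coefficients are used.

**Lemma 2.** If $R\ge1$ and $|z_1|,\dots,|z_q|\le R$, then
$$
\big\|\mathbb E_g[G(z_1)\otimes\cdots\otimes G(z_q)]-I\big\|\le e^{R^2q^2/(2d)}-1 .
$$

*Proof.* For a permutation $\pi$ of $[q]$, let $\Pi_\pi$ be the unitary that permutes the tensor factors. Let $|\pi|$ be $q$ minus the number of cycles of $\pi$. Wick's formula gives $\mathbb E_gW^{\otimes q}=\sum_\pi d^{-|\pi|}\Pi_\pi$ [15].

Expand each $G(z_h)=(1-z_h)I+z_hW$. A point moved by $\pi$ contributes $z_h$, and a fixed point contributes $(1-z_h)+z_h=1$. Thus
$$
\mathbb E_g\bigotimes_hG(z_h)=\sum_\pi d^{-|\pi|}\Big(\prod_{h:\pi(h)\ne h}z_h\Big)\Pi_\pi .
$$
The identity permutation contributes $I$, and $\pi$ moves at most $2|\pi|$ points. The claim follows from
$$
\sum_\pi(R^2/d)^{|\pi|}=\prod_{j=1}^{q-1}(1+jR^2/d)\le e^{R^2q^2/(2d)} .\qquad∎
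$$

**Lemma 3 (Moment Bound).** Let $Z$ have width $N$ and length $t$, with $Z(I)=1$. For every integer $m\ge1$, every $R\ge1$ and every $|z|\le R$,
$$
\mathbb E_g\,|Z(G(z))|^{2m/t}\le N^2e^{2R^2m^2/d}.
$$

*Proof.* We work with the product form $Z^m$, of length $mt$, and first normalize it. Set
$$
Y_{mt}=vv^*,\qquad Y_{h-1}=\sum_{c,i}M_{h,c,i}^*Y_hM_{h,c,i}.
$$
Replace $M_{h,c,i}$ by $Y_h^{1/2}M_{h,c,i}(Y_{h-1}^{1/2})^{+}$, where $+$ denotes the pseudoinverse. Replace $u$ by $Y_0^{1/2}u$ and $v$ by $v/\|v\|$. The tensors in (2) do not change, because $\ker Y_{h-1}\subseteq\ker(Y_h^{1/2}M_{h,c,i})$. We now have
$$
\|u\|=\|v\|=1,\qquad\sum_{c,i}M_{h,c,i}^*M_{h,c,i}\preceq I .\tag{4}
$$

Divide the positions into $t$ consecutive blocks of length $m$. Let $\Phi_b$ be the $N^2\times N^2$ matrix of the composition of the maps $\mathcal L_{h,G(z)}$ in block $b$. Then $|Z(G(z))|^m\le\prod_b\|\Phi_b\|_F$. The arithmetic–geometric mean inequality gives
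$$
|Z(G(z))|^{2m/t}\le\frac1t\sum_{b=1}^t\|\Phi_b\|_F^2 .\tag{5}
$$
No independence between blocks is needed.

Fix a block. Let $\alpha\in[N]^2$ index a matrix entry, and let $\mathbf c$ be a sequence of labels in the block. Let $\phi_{\mathbf c,\alpha}\in(\mathbb C^s)^{\otimes m}$ list entry $\alpha$ of the products of the block's matrices with labels $\mathbf c$. The entries of $\Phi_b$ are the numbers
$$
\sum_{\mathbf c}\big\langle\phi_{\mathbf c,\alpha'},G(z)^{\otimes m}\phi_{\mathbf c,\alpha}\big\rangle,\qquad\alpha,\alpha'\in[N]^2 .
$$
Put $D=e^{2R^2m^2/d}$. For fixed vectors $\phi,\phi'$, Lemma 2 with $q=2m$ gives
$$
\begin{aligned}
\mathbb E_g\big|\langle\phi',G(z)^{\otimes m}\phi\rangle\big|^2
&=\big\langle\phi'\otimes\phi,\ \mathbb E_g[G(z)^{\otimes m}\otimes G(\bar z)^{\otimes m}]\,(\phi\otimes\phi')\big\rangle\\
&\le D\|\phi\|^2\|\phi'\|^2 .
\end{aligned}
$$
Let $a_\alpha=\sum_{\mathbf c}\|\phi_{\mathbf c,\alpha}\|^2$. By the Minkowski and Cauchy–Schwarz inequalities, the entry indexed by $(\alpha,\alpha')$ has second moment at most $Da_\alpha a_{\alpha'}$. By (4), $\sum_\alpha a_\alpha\le N$. Hence $\mathbb E_g\|\Phi_b\|_F^2\le DN^2$, and (5) finishes the proof. ∎

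The next lemma turns this upper bound into a lower bound. For $S\subseteq[t]$, let $Z_S\ge0$ be the value of $Z$ with $I$ at the positions in $S$ and $W$ elsewhere.

**Lemma 4 (One Round of Replacement).** Let $Z$ have width $N$ and length $t$. Let $\eta\in(0,1/2]$ and $d\ge1156\,\eta^{-2}\log(3N^2/\delta)$. With probability at least $1-\delta$, there is a set $S$ such that
$$
|S|\le\eta t\qquad\text{and}\qquad Z_S\ge\frac12\Big(\frac{\eta}{2e}\Big)^{\eta t}Z(I).
$$

*Proof.* We may assume $Z(I)=1$. Consider the polynomial
$$
f(y)=Z\big(W+y(I-W)\big)=Z(G(1-y))=\sum_{j=0}^tf_jy^j .
$$
It satisfies $f(1)=1$. Put $L=\log(3N^2/\delta)$ and $m=\lceil L/\eta\rceil\le2L/\eta$.

Let $\Xi$ be the average of $|f|^{2m/t}$ over the circle $|y|=16$. Lemma 3 with $R=17$ gives
$$
\mathbb E_g\Xi\le N^2e^{578m^2/d}\le N^2e^{\eta m}.
$$
The function $|f|^{2m/t}$ is subharmonic, and the Poisson kernel at half the radius is at most $3$. So $|f|^{2m/t}\le3\Xi$ on $|y|=8$. By Markov's inequality, $3\Xi\le e^{L+\eta m}\le e^{2\eta m}$ with probability at least $1-\delta$.

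On this event $|f|\le e^{\eta t}$ on $|y|=8$, and Cauchy's estimate gives $|f_j|\le e^{\eta t}8^{-j}$. With $J=\lfloor\eta t\rfloor$,
$$
\sum_{j>J}|f_j|\le\frac87\Big(\frac e8\Big)^{J+1}\le\frac e7<\frac12 .
$$
Since $f(1)=1$, it follows that $\sum_{j\le J}|f_j|\ge1/2$.

By multilinearity,
$$
f_j=\sum_{|S'|=j}\ \sum_{S\subseteq S'}(-1)^{j-|S|}Z_S .
$$
Thus $f_0,\dots,f_J$ together consist of at most
$$
\sum_{j\le J}2^j\binom tj\le\Big(\frac2\eta\Big)^{\eta t}\sum_j\eta^j\binom tj\le\Big(\frac{2e}\eta\Big)^{\eta t}
$$
terms $\pm Z_S$, each with $|S|\le\eta t$. The largest of them satisfies the claim. ∎

**Main Proof for Theorem 1.** If $Z(I)=0$, then $Z\equiv0$ by (2). So let $Z(I)=1$.

*Upper bound.* Apply Lemma 3 with $z=R=1$ and $m=\lceil\varepsilon d/4\rceil$. Markov's inequality gives
$$
\mathbb P\big(Z(W)>e^{\varepsilon t}\big)\le N^2e^{-\varepsilon^2d/4}\le\delta/2 .
$$

*Splitting the samples.* Put
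$$
H=\lceil\log_2(2t)\rceil,\qquad\lambda=\log(2H/\varepsilon),\qquad\eta=\frac{\varepsilon}{24\lambda}.
$$
Split the $d$ samples into $H$ small groups of size $d_1=\lfloor\varepsilon d/(4H)\rfloor$ and one large group of size $d_0=d-Hd_1$. Then
$$
W=\frac{d_0}dW_0+\frac{d_1}d(W_1+\cdots+W_H),\tag{6}
$$
where the $W_l$ are independent Wishart matrices, $d_0/d\ge e^{-\varepsilon/2}$, and $d_1/d\ge\varepsilon/(8H)$.

We will apply Lemma 4 to $W_0$ with parameter $\eta$, and to each other $W_l$ with parameter $1/2$. Each application is allowed failure probability $\delta/(2H+2)$. The groups are large enough once $d$ exceeds a constant multiple of
$$
\log(Nt/\delta)\,\big(\lambda^2/\varepsilon^2+H/\varepsilon\big).
$$
If $H\le\varepsilon^{-2}$, then $\lambda=O(\log(1/\varepsilon))$. Otherwise $\lambda^2=O(\sqrt H)=O(\varepsilon H)$. So (3) suffices.

*Replacing the positions.* It is enough to prove the lower bound for a power of $Z$. Take the power $\lceil1/(\eta t)\rceil$, call it $Z$ again, and let $t'$ be its length. Then $1\le\eta t'<t+1$.

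Lemma 4 places $W_0$ at all but $t_1\le\eta t'$ positions, and $t_1\le t$. Since $\eta t'\ge1$, the resulting value is at least $(\eta/(4e))^{\eta t'}$.

Suppose $t_l\ge1$ positions still hold $I$ after $W_0,\dots,W_{l-1}$ have been used. Condition on these matrices. By Lemma 1, the remaining positions carry a product form of width $N$ that is independent of $W_l$. Lemma 4 places $W_l$ at all but $t_{l+1}\le t_l/2$ of them. It multiplies the value by at least
$$
\tfrac12(4e)^{-t_l/2}\ge7^{-t_l}.
$$
After at most $H$ such rounds no position holds $I$, and $\sum_lt_l\le2\eta t'$. All rounds succeed with probability at least $1-\delta/2$.

*Conclusion.* Expand $Z(W)$ by (6). Every term is nonnegative, and the rounds have identified one of them. Including its weight,
$$
Z(W)\ \ge\ e^{-\varepsilon t'/2}\Big(\frac{\varepsilon}{8H}\cdot\frac{\eta}{4e}\cdot\frac1{49}\Big)^{\eta t'}\ \ge\ e^{-\varepsilon t'/2}\Big(\frac{\varepsilon\eta}{4300H}\Big)^{\eta t'} .
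$$
Since $\lambda\ge\log4$,
$$
\log\frac{4300H}{\varepsilon\eta}\le\log103200+3\lambda\le12\lambda .
$$
As $12\lambda\eta=\varepsilon/2$, we obtain $Z(W)\ge e^{-\varepsilon t'}$. ∎

## Appendix B. Finite-Time Stability — Proof for Theorem 4

Let $\psi(y_1,\dots,y_t)$ be a nonzero multilinear form on a finite-dimensional complex space, with $t\ge0$. Let $\operatorname{rank}_\tau\psi$ be the rank of the matrix whose rows are indexed by the first $\tau$ arguments and whose columns are indexed by the rest. Define
$$
\operatorname{size}\psi=\sum_{\tau=0}^t\operatorname{rank}_\tau\psi,\qquad
\nu(\psi)=\min\{\dim\operatorname{span}(y_1,\dots,y_t):\psi(y_1,\dots,y_t)\ne0\}.
$$
The size does not increase when we restrict to a subspace or fix some arguments.

**Lemma 5.** $\operatorname{size}\psi\ge2^{\nu(\psi)}$.

The determinant attains equality.

*Proof.* We use induction on $\nu$. The case $\nu=0$ is trivial. Let $\nu(\psi)=r+1$, and restrict $\psi$ to a space $\mathcal V$ of dimension $r+1$ on which it is nonzero.

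Choose a hyperplane $\mathcal U\subset\mathcal V$ and a tuple with $\psi\ne0$ so that the number $o$ of entries outside $\mathcal U$ is as small as possible. Then $o\ge1$. Fix $w\in\mathcal V\setminus\mathcal U$. By multilinearity and minimality, we may take all $o$ outside entries equal to $w$. Fix $o-1$ of these arguments to $w$, and call the resulting form $\psi'$. By minimality, $\psi'$ vanishes whenever all its arguments lie in one hyperplane.

Let $F_j$ be the form on $\mathcal U$ obtained from $\psi'$ by placing $w$ at position $j$. At least one $F_j$ is nonzero. For a linear functional $\chi$ on $\mathcal U$ and a scalar $\theta$, the vectors $y+\theta\chi(y)w$ with $y\in\mathcal U$ form a hyperplane. Differentiating the vanishing of $\psi'$ on it at $\theta=0$ gives
$$
\sum_j\chi(y_j)\,F_j\big((y_h)_{h\ne j}\big)=0\qquad\text{for all }\chi\text{ and all }y_h\in\mathcal U .\tag{7}
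$$

Let $j_1$ and $j_2$ be the first and last indices with $F_j\ne0$. Fix the arguments outside $[j_1,j_2]$ to generic vectors of $\mathcal U$. This turns $\psi'$ into a form $\psi''$, and turns $F_{j_1}$ and $F_{j_2}$ into nonzero forms $F$ and $F'$.

We claim that $\nu(F)=r$. Otherwise $F$ is nonzero at some $y_{j_1+1},\dots,y_{j_2}$ that do not span $\mathcal U$. Choose $\chi\ne0$ vanishing on them, and choose $y_{j_1}$ with $\chi(y_{j_1})=1$. Exactly one term of (7) is then nonzero, a contradiction. In the same way, $\nu(F')=r$.

Consider the matrix of $\psi''$ at cut $\tau$. Keep the rows whose entries all lie in $\mathcal U$, and the rows whose first entry is $w$ and whose other entries lie in $\mathcal U$. Keep the corresponding two kinds of columns, now with $w$ as the last entry. Since $\psi''$ vanishes on $\mathcal U$, this submatrix has the form
$$
\begin{pmatrix}0&F'\text{ at cut }\tau\\ F\text{ at cut }\tau-1&*\end{pmatrix}.
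$$
At each of the two end cuts, only one of the named blocks is present. The rank is at least the sum of the ranks of the named blocks. Summing over $\tau$ and using the induction hypothesis,
$$
\operatorname{size}\psi\ge\operatorname{size}\psi''\ge\operatorname{size}F+\operatorname{size}F'\ge2^{r+1}.\qquad∎
$$

**Main Proof for Theorem 4.** A map $X\mapsto\sum_lE_lXE_l^*$ on $\mathbb C^{N\times N}$ has spectral radius zero exactly when all products of $N$ of the $E_l$ vanish. Indeed, the spans of the ranges of the products of length $t$ form a decreasing sequence of subspaces, which is constant after its first repetition. In particular, $\rho=0$ implies $\hat\rho=0$.

Suppose $\rho>0$, and write $M_c(y)=\sum_iy(i)M_{c,i}$. For some links $c_1,\dots,c_N$, some entry of $M_{c_N}(y_N)\cdots M_{c_1}(y_1)$ is a nonzero multilinear form $\psi$. Its size is at most $N(N-1)+2<2^{d+1}$. Lemma 5 gives $\nu(\psi)\le d$.

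By multilinearity, $\psi(g_{\ell_1},\dots,g_{\ell_N})$ is therefore a nonzero polynomial in $g_1,\dots,g_d$ for some indices $\ell_1,\dots,\ell_N$. It is nonzero almost surely. Since $\mathcal L_W(X)=d^{-1}\sum_{c,\ell}M_c(g_\ell)XM_c(g_\ell)^*$, this gives $\hat\rho>0$. ∎

## Appendix C. LQR Design — Proof for Theorem 5

Real changes of the state and input coordinates commute with Algorithm 1, so we take $Q=I$ and $R=I$. Write $K=K^\star$ and $\gamma=1-1/\kappa$.

The *response from* $(c,\xi)$ is the sequence $\xi_t=(x_t,u_t)$ with $c_0=c$, $\xi_0=\xi$, and $u_t=K_{c_t}x_t$ for $t\ge1$. We write $\hat\xi_t$ for the response in $\hat\Sigma$. The Riccati equations and $H_c\preceq\kappa I$ give $1+\|K_c\|^2\le\kappa$ and
$$
\begin{aligned}
\mathbb E\|\xi_t\|^2&\le\mathbb E[x_t^*P_{c_t}x_t]\le\kappa\gamma^t\|\xi\|^2&&\text{for any }\xi\text{ and }t\ge1,\\
\mathbb E\|\xi_t\|^2&\le\mathbb E[x_t^*P_{c_t}x_t]\le\gamma^t\,x^*P_cx&&\text{for }\xi=(x,K_cx)\text{ and }t\ge0 .
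\end{aligned}\tag{8}
$$

The supporting lemma says that $\hat K$ is close to $K$ in each fixed direction. It need not be close in operator norm.

**Lemma 6.** Under the hypotheses of Theorem 5, there is an event $\mathcal G$ of probability at least $1-\delta/3$ on which $\hat K$ exists. For all fixed $c$ and $x$,
$$
\mathbb E_g\big[\mathbf 1_{\mathcal G}\|(\hat K_c-K_c)x\|^2\big]\le\theta\,x^*P_cx,\qquad\theta=256\,p\kappa^7/d .
$$

*Proof.* For a link path $\mathbf c=(c_0,\dots,c_t)$, define $\Theta_{\mathbf c}\xi\in(\mathbb C^s)^{\otimes t}\otimes\mathbb C^{n+p}$ as follows. Its component at $(i_0,\dots,i_{t-1})$ is the value of $\xi_t$ along these links and modes, multiplied by $\prod_{h<t}\sqrt{\mu_{c_h}(i_h)}$. For two responses driven by the same switching,
$$
\hat{\mathbb E}\big[\langle\hat\xi_t,\hat\xi'_t\rangle\mid\mathbf c\big]=\big\langle\Theta_{\mathbf c}\xi,(W^{\otimes t}\otimes I)\Theta_{\mathbf c}\xi'\big\rangle .\tag{9}
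$$
The same identity holds in $\Sigma$ with $I$ in place of $W$.

*Step 1: $K$ stabilizes $\hat\Sigma$.* Let $\beta_t$ be the maximum of $\hat{\mathbb E}\|\hat\xi_t\|^2$ over initial links and unit vectors $\xi$. This sequence is submultiplicative. Put
$$
m=\lfloor\sqrt d\rfloor,\qquad\Lambda=6\kappa k^2(n+p)(m+1)/\delta .
$$
Bound the maximum by a sum over links and basis vectors. Then (8), (9) and Lemma 2 give $\mathbb E_g\beta_t\le2\kappa k^2(n+p)\gamma^t$ for $t\le m$. So the event
$$
\mathcal G=\{\beta_t\le\Lambda\gamma^t\text{ for all }t\le m\}
$$
has probability at least $1-\delta/3$.

The hypothesis on $d$ gives $\Lambda\le nd^{3/2}$, and makes $\sqrt d/\kappa$ exceed a large multiple of $\log(nd)$. Hence
$$
4\Lambda^3d\,\gamma^{\sqrt d/4}\le1 .\tag{10}
$$
On $\mathcal G$ this gives $\beta_m\le\gamma^{m/2}$, and therefore $\beta_t\le\Lambda\gamma^{t/2}$ for all $t$. Thus $K$ stabilizes $\hat\Sigma$, and $\hat K$ exists.

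*Step 2: the reduced gradient at $K$ is small.* Put $D_\tau=(W^{\otimes\tau}-I)\otimes I$. Define $F_{c,\tau}:\mathbb C^{n+p}\to\mathbb C^p$ by
$$
(F_{c,\tau}\xi)_j=\mathbb E_{\mathbf c'}\big\langle\Theta_{\mathbf c'}(0,\mathbf e_j),\,D_\tau\Theta_{\mathbf c'}\xi\big\rangle ,
$$
where $\mathbf c'$ is a link path of $\tau$ steps from $c$. On $\mathcal G$, let $F_c=\sum_\tau F_{c,\tau}$.

For $\xi=(x,K_cx)$, the subtracted terms sum to $(0,\mathbf e_j)^*H_c\xi$, which is zero by optimality of $K$. So $\langle v,F_c\xi\rangle$ is the expected inner product in $\hat\Sigma$, summed over time, of the responses from $(c,(0,v))$ and $(c,\xi)$.

Let $\hat\xi_t$ be the response from $(c,(x,K_cx))$, and put $q=t+2\tau$. We claim that
$$
\mathbb E_g\big[\mathbf 1_{\mathcal G}\,\hat{\mathbb E}\|F_{c_t,\tau}\hat\xi_t\|^2\big]\le\frac{4p\kappa^3}{d}\,\gamma^{q/4}\,x^*P_cx .\tag{11}
$$
Suppose first that $q>\sqrt d$. On $\mathcal G$ we have $\|F_{c_t,\tau}\|\le2\Lambda\gamma^{\tau/2}$. The left side of (11) is then at most $4\Lambda^3\gamma^{q/2}x^*P_cx$, and (10) gives the claim.

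Now let $q\le\sqrt d$. Fix a coordinate $j$, a path $\mathbf c$ up to time $t$, and a continuation $\mathbf c'$ of $\tau$ steps. Put
$$
a=\Theta_{\mathbf c'}(0,\mathbf e_j),\qquad b=\Theta_{\mathbf c\mathbf c'}(x,K_cx),\qquad y_{\mathbf c'}=(I\otimes a^*D_\tau)\,b\in(\mathbb C^s)^{\otimes t}.
$$
Given $\mathbf c$, the mean square of $(F_{c_t,\tau}\hat\xi_t)_j$ in $\hat\Sigma$ is $\langle y,W^{\otimes t}y\rangle$, where $y=\mathbb E_{\mathbf c'}y_{\mathbf c'}$. Moreover,
$$
\langle y_{\mathbf c'},W^{\otimes t}y_{\mathbf c'}\rangle=\big\langle b\otimes a,\ (W^{\otimes t}\otimes D_\tau\otimes D_\tau)\,\Pi\,(b\otimes a)\big\rangle ,
$$
where $\Pi$ swaps the two copies of $(\mathbb C^s)^{\otimes\tau}\otimes\mathbb C^{n+p}$.

Expanding the two factors $D_\tau$ gives four terms whose signs sum to zero. By Lemma 2, the expectation of each is within $e^{q^2/(2d)}-1\le q^2/d$ of the identity. Hence
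$$
\mathbb E_g\langle y_{\mathbf c'},W^{\otimes t}y_{\mathbf c'}\rangle\le\frac{4q^2}d\|a\|^2\|b\|^2 .
$$
The Minkowski and Cauchy–Schwarz inequalities over $\mathbf c'$ now give
$$
\mathbb E_g\langle y,W^{\otimes t}y\rangle\le\frac{4q^2}d\;\mathbb E_{\mathbf c'}\|a\|^2\;\mathbb E_{\mathbf c'}\|b\|^2 .
$$
Average over $\mathbf c$, sum over $j$, and use (8). The result is at most $4p\kappa q^2\gamma^q\,x^*P_cx/d$. Since $q^2\gamma^{3q/4}\le\kappa^2$, (11) follows.

Let $\Gamma=\sum_t\hat{\mathbb E}\|F_{c_t}\hat\xi_t\|^2$. Apply Cauchy–Schwarz to the sum over $\tau$ with weights $\gamma^{\tau/4}$, whose total is at most $4\kappa$. Then (11) gives
$$
\mathbb E_g[\mathbf 1_{\mathcal G}\Gamma]\le\frac{256\,p\kappa^6}d\,x^*P_cx .\tag{12}
$$

*Step 3: from the gradient to the gain.* Work in $\hat\Sigma$ on the event $\mathcal G$, starting from $(c,x)$. Let $\hat J(K)$ and $\hat J(\hat K)$ be the costs of the two gains. Let $\hat\xi'_t=(\hat x'_t,\hat u'_t)$ be the trajectory under $\hat K$, and put $v_t=\hat u'_t-K_{c_t}\hat x'_t$.

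The difference $\hat\xi'-\hat\xi$ is the superposition of the responses to the impulses $(0,v_t)$. Also, $\|v_t\|^2\le\kappa\|\hat\xi'_t-\hat\xi_t\|^2$. Therefore
$$
\hat J(\hat K)-\hat J(K)=\sum_t\hat{\mathbb E}\Big[2\operatorname{Re}\langle v_t,F_{c_t}\hat\xi_t\rangle+\|\hat\xi'_t-\hat\xi_t\|^2\Big]\ge-\kappa\Gamma .
$$
The sums converge absolutely by Step 1.

Using $K$ for one step and $\hat K$ afterwards costs at most $\hat J(K)$. Since $R=I$, it also costs at least $\hat J(\hat K)+\|(\hat K_c-K_c)x\|^2$. Hence $\|(\hat K_c-K_c)x\|^2\le\kappa\Gamma$, and (12) completes the proof. ∎

**Main Proof for Theorem 5.** Put $\Delta_c=\operatorname{Re}\hat K_c-K_c$. For real $x$ we have $\|\Delta_cx\|\le\|(\hat K_c-K_c)x\|$. We define two quantities in the original system $\Sigma$.

- Let $\alpha^2=\sum_t\mathbb E\|\Delta_{c_t}x_t\|^2$, along the optimal trajectory from the given initial law.
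- For $\tau\ge1$, let $\sigma_\tau^2$ be the sum of $\mathbb E\|\Delta_{c_\tau}x_\tau\|^2$ over the responses from all pairs $(c,(0,\mathbf e_j))$.

These trajectories do not depend on the coefficients. So Lemma 6, (8) and Minkowski's inequality give
$$
\mathbb E_g[\mathbf 1_{\mathcal G}\alpha^2]\le\theta\kappa J^\star,\qquad
\mathbb E_g\Big[\mathbf 1_{\mathcal G}\Big(\sum_\tau\sigma_\tau\Big)^2\Big]\le4k^2p\,\theta\kappa^3 .
$$
By Markov's inequality and the hypothesis on $d$, with probability at least $1-\delta$ the event $\mathcal G$ holds together with
$$
\sum_\tau\sigma_\tau\le\frac12,\qquad4\kappa\alpha^2\le\varepsilon J^\star .
$$

Let $x'_t$ be the state of $\Sigma$ under $\operatorname{Re}\hat K$, and put $v_t=\Delta_{c_t}x'_t$. This trajectory is the optimal one plus the responses to the impulses $(0,v_t)$. By the Markov property,
$$
\|v_t\|_{L^2}\le\|\Delta_{c_t}x_t\|_{L^2}+\sum_{\tau=1}^t\sigma_\tau\|v_{t-\tau}\|_{L^2}.
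$$
Young's inequality on finite horizons gives $\sum_t\mathbb E\|v_t\|^2\le4\alpha^2$. Completing the square in the Riccati equations and summing over time,
$$
J(\operatorname{Re}\hat K)\le J^\star+\kappa\sum_t\mathbb E\|v_t\|^2\le(1+\varepsilon)J^\star .
$$
The condition $\sum_\tau\sigma_\tau\le1/2$ does not involve the initial law, and $\alpha$ is finite for every initial law with finite second moments. The cost is therefore finite from every initial condition, so the loop is mean-square stable. ∎
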